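# THE OPTIMAL APPROXIMATION EXPONENT OF POLYNOMIAL-SIZE, BOUNDED-WIDTH CONVEX RELAXATIONS FOR NONNEGATIVE POLYNOMIAL OPTIMIZATION OVER UNIT SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Caccetta, Teo, and Wu approximated the maximum of a nonnegative form of degree $d$ over $n$-dimensional unit spheres within a factor $n^{(d-2)/2}$, using a convex relaxation without semidefinite constraints. We ask how good such a relaxation can be. Fix $d\ge3$, and consider all convex relaxations whose constraints are polynomial in number, do not depend on the form, and each involve a bounded number of linear functions of the variables. We prove that the best factor attainable in this class is $n^{\theta_d}$, up to polylogarithmic terms, where $\theta_d=\lfloor (d-1)^2/4\rfloor/(2d-2)$. The factor is attained by an explicit relaxation, which a power method solves to any fixed accuracy in nearly linear time. The matching lower bound is unconditional. One large semidefinite constraint gives a strictly smaller exponent.

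**Key words.** nonnegative tensor, polynomial optimization, convex relaxation, approximation bound, extended formulation

**AMS subject classifications.** 90C26, 90C25, 15A69, 68Q17

## 1. Introduction

The maximum of a form with nonnegative coefficients over unit spheres determines the best rank-one approximation of a nonnegative tensor. It is NP-hard to compute once the degree exceeds two [21], so it is usually estimated through convex relaxations. This paper determines the accuracy of a broad class of such relaxations.

Fix $d\ge3$. Let $\mathcal A=(a_\alpha)$ be a nonnegative tensor indexed by $\alpha\in[n_1]\times\cdots\times[n_d]$, where $[n]=\{1,\dots,n\}$ and all $n_i\ge2$. Put
$$F_{\mathcal A}(x^1,\dots,x^d)=\sum_\alpha a_\alpha x^1_{\alpha_1}\cdots x^d_{\alpha_d}.$$
Let $\mathcal B$ be a symmetric nonnegative tensor of order $d$. Let $\mathcal C$ be a nonnegative tensor that is symmetric in its first $p$ indices and in its last $q=d-p$ indices. We study the three models of [21]:
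$$
\begin{aligned}
(P^1)\quad&\max\ F_{\mathcal B}(x,\dots,x)&&\text{s.t. }\|x\|=1,\ x\in\mathbb R^n;\\
(P^2)\quad&\max\ F_{\mathcal C}(x,\dots,x,y,\dots,y)&&\text{s.t. }\|x\|=\|y\|=1,\ x\in\mathbb R^n,\ y\in\mathbb R^m;\\
(P^d)\quad&\max\ F_{\mathcal A}(x^1,\dots,x^d)&&\text{s.t. }\|x^i\|=1,\ x^i\in\mathbb R^{n_i},\ i\in[d].
\end{aligned}
$$
Each model has a nonnegative optimal solution. Write $v(\mathcal A)$ for the optimal value of $(P^d)$. Banach's theorem [2] states that the largest absolute value of a symmetric multilinear form on unit vectors of a Euclidean space is attained with all arguments equal. Hence the optimal values of $(P^1)$ and $(P^2)$ are $v(\mathcal B)$ and $v(\mathcal C)$.

Zhou, Caccetta, Teo, and Wu [21] enlarged the Euclidean balls to $l^d$-balls and changed variables to make the objective concave. When all dimensions equal $n$, they obtained the approximation bound $n^{-(d-2)/2}$, of the same order as the bound of [15] for general tensors. They stressed that their relaxation is no larger than the original problem, in contrast with semidefinite programming (SDP) relaxations. Bhattiprolu et al. [5] later obtained the bound $\Omega(n^{-(d-2)/4})$ for nonnegative forms, using an SDP hierarchy.

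This raises a question: *what is the best bound available to a relaxation that, like the one in [21], is assembled from small convex constraints?* To make it precise, we extend the model of linear relaxations in [6, 8, 20].

**Definition 1.1.** Fix one of the three models and its dimensions. A *convex relaxation* consists of

- a convex set $\mathcal K$ in a finite-dimensional space,
- a point $u(x)\in\mathcal K$ for each nonnegative feasible point $x$ of the model, and
- for each nonnegative tensor $\mathcal A$, an affine function $\ell_{\mathcal A}$ such that $\ell_{\mathcal A}(u(x))$ is the objective value at every such $x$.

Neither $\mathcal K$ nor $u$ may depend on $\mathcal A$. The relaxation has *approximation bound* $C\in(0,1]$ if $v(\mathcal A)\ge C\sup_{\mathcal K}\ell_{\mathcal A}$ for all nonnegative $\mathcal A$. It has *size* $s$ and *width* $b$ if
$$\mathcal K=\{u:\ B_ju\in\Gamma_j,\ j=1,\dots,s\}$$
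for some linear maps $B_j$ into $\mathbb R^b$ and some convex sets $\Gamma_j\subseteq\mathbb R^b$.

Linear programs have width one. Second-order cone, power cone, and exponential cone programs have width three once their cones are split in the usual way. The relaxation of [21] has size $O(n^d)$ and width $d+1$ after a variable is introduced for each monomial. The sets $\Gamma_j$ are arbitrary and need not be computable.

The answer to our question is governed by the number
$$
\theta_d=\frac{\lfloor (d-1)^2/4\rfloor}{2(d-1)}=
\begin{cases}\dfrac{d-1}{8},& d\text{ odd},\\[2mm] \dfrac{d(d-2)}{8(d-1)},& d\text{ even}.\end{cases}\tag{1.1}
$$

**Table 1.** *Exponents $\theta$ in approximation bounds of order $n^{-\theta}$, when all dimensions equal $n$.*

| $d$ | Bounded width [21] | SDP [5] | Bounded width, optimal (Theorems 2.1 and 4.1) | One semidefinite constraint (Theorem 2.2) |
|---|---|---|---|---|
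| 3 | $1/2$ | $1/4$ | $1/4$ | $1/6$ |
| 4 | $1$ | $1/2$ | $1/3$ | $3/10$ |
| 5 | $3/2$ | $3/4$ | $1/2$ | $3/7$ |
| $d$ | $\frac{d-2}{2}$ | $\frac{d-2}{4}$ | $\theta_d$ | $\frac{(d-1)(d-2)}{4(2d-3)}$ |

The closest earlier lower bounds are of three kinds. For nonnegative forms, [5] proves gaps for particular SDP and spectral relaxations. For forms of even degree with coefficients of both signs, Ghosh [12] shows that the best polynomial-size list of linear moment inequalities has gap $n^{(d-1)/2}$ up to logarithmic factors, and also treats arbitrary polyhedral lifts. Those hard instances are random signed forms, and Corollary 2.1 below shows that nonnegative forms have a much smaller gap. Finally, formulations with small semidefinite blocks are studied for other convex sets in [9, 19].

**Contributions.** In section 2, we construct a relaxation of size $O(n^d)$ and bounded width with approximation bound $n^{-\theta_d}$. A linear program attains the same exponent. We also show that semidefinite constraints lower the exponent to $(d-2)/8+\varepsilon$ for any fixed $\varepsilon>0$.

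In section 3, we solve and round the bounded-width relaxation to accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log n)$ passes over the nonzero entries. No irreducibility assumption is needed.

Section 4 contains the main result. When all dimensions equal $n$, every relaxation of size $s$ and width $b$, for any of the three models, satisfies
$$C\le O\big((b\log(sn))^{7d/2}\,n^{-\theta_d}\big).$$
Thus $\theta_d$ is optimal even for size $\exp(n^{o(1)})$ and width $n^{o(1)}$. This result concerns relaxations in the sense of Definition 1.1. It places no limit on general algorithms, or on programs whose constraints depend on the tensor.

Throughout, $N=n_1\cdots n_d$, so that $N=n^d$ for $(P^1)$ and $N=n^pm^q$ for $(P^2)$. For $T\subseteq[d]$, we write $\alpha_T=(\alpha_i)_{i\in T}$. Shannon entropy and relative entropy are denoted by $H$ and $\mathrm{KL}$. Logarithms are natural, and implied constants may depend on $d$.

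## 2. Convex optimization relaxations

In this section, we apply the concavity argument of [21] to products of half of the vectors $x^i$, instead of to the individual vectors. We may assume $\mathcal A\ne0$.

Let $\mathcal T$ be the family of subsets of $[d]$ of size $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$, and let $D=|\mathcal T|$. For each $T\in\mathcal T$, let $y_T$ be a vector indexed by $\prod_{i\in T}[n_i]$. Consider
$$
(\hat P)\qquad
\begin{aligned}
\max\ \ &\Phi(y)=\sum_\alpha a_\alpha\prod_{T\in\mathcal T}y_T(\alpha_T)^{1/D}\\
\text{s.t. }\ &y_T\text{ is a probability vector},\quad T\in\mathcal T,
\end{aligned}
$$
and denote its optimal value by $\hat v(\mathcal A)$. Equivalently, we maximize $\sum_\alpha a_\alpha z_\alpha$ subject to the $D$ normalizations and the $N$ convex constraints
$$
y_T(\alpha_T)\ge0\ \ (T\in\mathcal T),\qquad z_\alpha\le\prod_{T\in\mathcal T}y_T(\alpha_T)^{1/D}.\tag{2.1}
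$$
The family $\mathcal T$ is closed under complements, so each $i$ lies in exactly $D/2$ of its members. For nonnegative unit vectors $x^i$, the point
$$y_T(\alpha_T)=\prod_{i\in T}(x^i_{\alpha_i})^2,\qquad z_\alpha=\prod_{i=1}^d x^i_{\alpha_i}$$
is therefore feasible. Hence $(\hat P)$ is a relaxation of size $N+D$ and width $D+1$.

We analyze it through entropy, as is done for Brascamp–Lieb constants in [7] and for tensor spectral radii in [11]. Let $\mu$ be a probability distribution on the support of $\mathcal A$, let $\alpha\sim\mu$, and let $\mu_T$ be the law of $\alpha_T$. Define
$$\Psi(\mu)=\mathbb E\log a_\alpha+H(\alpha)-\frac1D\sum_{T\in\mathcal T}H(\alpha_T).$$
To a feasible $y$ with $\Phi(y)>0$ we attach the distribution
$$\mu^y(\alpha)=\Phi(y)^{-1}a_\alpha\prod_{T\in\mathcal T}y_T(\alpha_T)^{1/D}.$$

**Lemma 2.1.** *If the support of $\mu$ is contained in that of $\mu^y$, then*
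$$\Psi(\mu)-\log\Phi(y)=\frac1D\sum_{T\in\mathcal T}\mathrm{KL}(\mu_T\|y_T)-\mathrm{KL}(\mu\|\mu^y).\tag{2.2}$$
*In particular, $\Psi(\mu^y)\ge\log\Phi(y)$.*

*Proof.* We have $\mathrm{KL}(\mu_T\|y_T)=-H(\alpha_T)-\mathbb E\log y_T(\alpha_T)$ and
$$\mathrm{KL}(\mu\|\mu^y)=-H(\alpha)-\mathbb E\log a_\alpha-\frac1D\sum_T\mathbb E\log y_T(\alpha_T)+\log\Phi(y).$$
These identities give (2.2). Taking $\mu=\mu^y$ gives the last assertion. □

We round $\mu$ by conditioning and taking square roots of marginals, a device used in [3] to obtain additive guarantees. For $S\subseteq[d]$ with $|S|<d/2$ and for $\omega$ in the support of $\mu_S$, define unit vectors by
$$x^i_k=\mu(\alpha_i=k\mid\alpha_S=\omega)^{1/2},\qquad k\in[n_i],\ i\in[d].\tag{2.3}$$
We call the tuples (2.3) the *candidates* of $\mu$.

**Lemma 2.2.** *Some candidate of $\mu$ satisfies $F_{\mathcal A}(x^1,\dots,x^d)\ge N^{-\theta_d/d}e^{\Psi(\mu)}$.*

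*Proof.* Let $e^\nu$ be the largest value of a candidate. For each $S$ and $\omega$,
$$e^\nu\ge\mathbb E\left[\frac{a_\alpha\prod_i\mu(\alpha_i\mid\alpha_S)^{1/2}}{\mu(\alpha\mid\alpha_S)}\ \middle|\ \alpha_S=\omega\right].$$
Take logarithms, apply Jensen's inequality, and average over $\omega$. This gives
$$\nu\ge\mathbb E\log a_\alpha+H(\alpha)-H(\alpha_S)-\frac12\sum_{i\notin S}\big(H(\alpha_{S\cup\{i\}})-H(\alpha_S)\big).\tag{2.4}$$
Let $h_j$ be the average of $H(\alpha_S)$ over the sets of size $j$, and put $\varphi_j=\mathbb E\log a_\alpha+H(\alpha)-h_j-\nu$. Averaging (2.4) over the sets of size $j<d/2$, we obtain
$$\varphi_j\le\frac{d-j}{2}(h_{j+1}-h_j)=\frac{d-j}{2}(\varphi_j-\varphi_{j+1}).$$
Consequently $\varphi_0\le dh_1/2\le\frac12\log N$ and $\varphi_{j+1}\le\frac{d-j-2}{d-j}\varphi_j$. The last coefficient is nonnegative, since $j<d/2$ and $d\ge3$. By induction,
$$\varphi_j\le\binom{d-j}{2}\frac{\log N}{d(d-1)},\qquad 0\le j\le\lceil d/2\rceil.$$
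Since $\binom{\lfloor d/2\rfloor}{2}+\binom{\lceil d/2\rceil}{2}=\lfloor(d-1)^2/4\rfloor$, we conclude that
$$\Psi(\mu)-\nu=\tfrac12\big(\varphi_{\lfloor d/2\rfloor}+\varphi_{\lceil d/2\rceil}\big)\le\frac{\theta_d}{d}\log N.\qquad\square$$

Applying both lemmas to an optimal $y$ gives the following theorem.

**Theorem 2.1.** *Every nonnegative tensor satisfies $\hat v(\mathcal A)\ge v(\mathcal A)\ge N^{-\theta_d/d}\,\hat v(\mathcal A)$. Thus $(\hat P)$ has approximation bound $n^{-\theta_d}$ for $(P^1)$, $(n^pm^q)^{-\theta_d/d}$ for $(P^2)$, and $(n_1\cdots n_d)^{-\theta_d/d}$ for $(P^d)$.*

**Corollary 2.1.** *Each model has a linear programming relaxation of size $O(N\log^DN)$ with approximation bound $\frac13N^{-\theta_d/d}$.*

*Proof.* Let $t_0$ be the largest integer power of two not exceeding $N^{-D}$. Replace the last inequality of (2.1) by the inequalities
$$z_\alpha\le\Big(\prod_Tt_T\Big)^{1/D}\frac1D\sum_T\frac{y_T(\alpha_T)}{t_T},$$
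one for each choice of powers of two $t_T\in[t_0,1]$. They are valid by the arithmetic–geometric mean inequality.

Given a feasible point, choose the least such $t_T\ge y_T(\alpha_T)$. Then
$$z_\alpha\le\Big(\prod_Tt_T\Big)^{1/D}\le2\prod_Ty_T(\alpha_T)^{1/D}+\frac1N.$$
Since $a_\alpha\le v(\mathcal A)$, the linear program has value at most $2\hat v(\mathcal A)+v(\mathcal A)$. Theorem 2.1 completes the proof. □

For comparison with section 4, we record what semidefinite constraints add. The proof combines Theorem 2.1 with a standard Cauchy–Schwarz step.

**Theorem 2.2.** *Let all dimensions equal $n$, fix $t\ge1$, and put $d_t=2^t(d-2)+2$. Each model has a polynomial-size SDP relaxation, with only $t$ constraints of unbounded width, whose approximation bound is $n^{-\theta}$ with*
$$\theta=\frac{d-2}{8}\cdot\frac{d_t}{d_t-1}<\theta_d.$$

*Proof.* Let $\mathcal Z$ be a convex set of tensors of order $2d-2$ that contains all tensor products of nonnegative unit vectors. Suppose that, with the inner product as objective, it has approximation bound $C$. View tensors of order $d$ as $n\times n^{d-1}$ matrices, and let $A$ be the matrix of $\mathcal A$. We maximize $\langle A,Z\rangle$ subject to
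$$\begin{pmatrix}X&Z\\ Z^{\mathsf T}&Y\end{pmatrix}\succeq0,\qquad\operatorname{tr}X=1,\qquad Y\in\mathcal Z.$$
This is a relaxation: with $w=x^2\otimes\cdots\otimes x^d$, take $X=x^1(x^1)^{\mathsf T}$, $Z=x^1w^{\mathsf T}$, and $Y=ww^{\mathsf T}$.

The matrix $A^{\mathsf T}A$ is a nonnegative tensor of order $2d-2$. We have $v(A^{\mathsf T}A)\le v(\mathcal A)^2$, because $\|Aw\|\le v(\mathcal A)$ for every product $w$ of unit vectors. Positive semidefiniteness then gives
$$\langle A,Z\rangle^2\le\operatorname{tr}X\cdot\langle A^{\mathsf T}A,Y\rangle\le v(\mathcal A)^2/C.$$
So the new relaxation has bound $\sqrt C$.

Start from the set of feasible $z$ in (2.1) for order $d_t$, and apply this step $t$ times. The resulting exponent is $\theta_{d_t}/2^t$, which equals $\theta$ by (1.1). It is less than $\theta_d$ because $d_t>d$ and $\theta_d\ge\frac{d-2}{8}\cdot\frac d{d-1}$. The constraints (2.1) are semidefinite representable [4, Lecture 3]. □

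## 3. An algorithm for the relaxation

Problem $(\hat P)$ is the relaxation of [21] for a tensor of order $D$ with the same nonzero entries as $\mathcal A$. It can therefore be solved by the power method, which takes the following form.

**Algorithm 3.1.**

**Step 0.** Given $\varepsilon\in(0,1)$, put $k_*=\lceil(\log N)/(2\varepsilon)\rceil$. Let each $y^{(0)}_T$ be uniform.

**Step 1.** For $k=0,\dots,k_*-1$, compute $\mu^{(k)}=\mu^{y^{(k)}}$ and set $y_T^{(k+1)}=\mu^{(k)}_T$ for $T\in\mathcal T$.

**Step 2.** Choose $k<k_*$ maximizing $\Phi(y^{(k)})$, and return the best candidate of $\mu^{(k)}$.

The convergence proof is Arimoto's telescoping argument [1]. We count the extraction of a root as one arithmetic operation.

**Theorem 3.1.** *Let $\mathcal A$ be nonnegative with $e\ge1$ nonzero entries. Algorithm 3.1 uses $O(e\,\varepsilon^{-1}\log N)$ arithmetic operations and returns unit vectors with*
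$$F_{\mathcal A}(x^1,\dots,x^d)\ge(1-\varepsilon)N^{-\theta_d/d}\,\hat v(\mathcal A).$$

*Proof.* By induction, every $\mu^{(k)}$ has the same support as $\mathcal A$. Let $y^*$ be optimal, let $\mu^*=\mu^{y^*}$, and put $\Delta_k=\frac1D\sum_T\mathrm{KL}(\mu_T^*\|y_T^{(k)})$. Passing to marginals does not increase relative entropy, so $\Delta_{k+1}\le\mathrm{KL}(\mu^*\|\mu^{(k)})$. Lemma 2.1 gives
$$\log\hat v(\mathcal A)-\log\Phi(y^{(k)})\le\Psi(\mu^*)-\log\Phi(y^{(k)})\le\Delta_k-\Delta_{k+1}.$$
Sum over $k<k_*$ and use $\Delta_0\le\frac12\log N$. The selected iterate has $\Phi(y^{(k)})\ge e^{-\varepsilon}\hat v(\mathcal A)$, and Lemmas 2.1 and 2.2 give the stated bound.

Only the entries $y_T(\alpha_T)$ with $a_\alpha>0$ are used, so an iteration costs $O(e)$ operations. The candidate for $(S,\omega)$ involves only the entries with $\alpha_S=\omega$. Hence all candidates are evaluated in $O(e)$ operations in total. □

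To obtain a feasible point of $(P^1)$, apply Banach's theorem on the span of the returned vectors. This span contains a unit vector $x$ with $|F_{\mathcal B}(x,\dots,x)|\ge F_{\mathcal B}(x^1,\dots,x^d)$. Its dimension is at most $d$, so a search over a net of $O(\varepsilon^{-d})$ points loses only another factor $1-\varepsilon$. We then take absolute values of the coordinates. For $(P^2)$, we do the same with the spans of the first $p$ and the last $q$ vectors.

## 4. Optimality of the approximation bound

We now prove that the exponent $\theta_d$ cannot be improved in small width. As in [20], a good relaxation would decompose a certain matrix into a few nonnegative matrices of low rank. We construct a signed weight that is negative on this matrix but almost nonnegative on every possible summand.

### 4.1. Test tensors

Let $r$ be an integer with $n=r^{d-1}\ge2^{d+1}$. A *label* for mode $i$ is a function $\omega_i:[d]\setminus\{i\}\to[r]$, so each mode has $n$ labels. Labels $\omega_i$ and $\omega_j$ *agree* if $\omega_i(j)=\omega_j(i)$. Let $\mathcal G$ be the tensor whose entry at $(\omega_1,\dots,\omega_d)$ is $1$ if all pairs agree, and $0$ otherwise. Then
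$$F_{\mathcal G}(x^1,\dots,x^d)\le\|x^1\|\cdots\|x^d\|,\tag{4.1}$$
which is a case of Finner's inequality [10]. Indeed, the left side is obtained by contracting the arrays $x^i$ one after another along their common indices. By the Cauchy–Schwarz inequality, the Euclidean norm of a contraction is at most the product of the two norms.

A relaxation could include (4.1) as a single constraint, so we assign the labels at random. Let $V=V_1\sqcup\cdots\sqcup V_d$, where $V_i$ is the set of the $n$ coordinates of mode $i$. Put $\delta=n^{-1/2}$. For each $v\in V_i$, take a uniformly random label $\pi_v$ for mode $i$ and a bit $\xi_v$ with $\Pr(\xi_v=1)=\delta$, all independently.

Define $\mathcal A_\pi(v_1,\dots,v_d)=\mathcal G(\pi_{v_1},\dots,\pi_{v_d})$. With $\xi^i=(\xi_v)_{v\in V_i}$, let
$$F(\pi,\xi)=F_{\mathcal A_\pi}(\xi^1,\dots,\xi^d).$$
Suppose that no label occurs more than $L$ times in any $V_i$. Adding up the coordinates of a vector that share a label then multiplies its norm by at most $\sqrt L$. So (4.1) gives
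$$v(\mathcal A_\pi)\le L^{d/2}.\tag{4.2}$$

### 4.2. A signed weight

Fix an integer $L\ge2$, and put
$$\lambda=8L,\qquad\Lambda=L(1+\lambda)^2,\qquad R=2^{d+3}d\Lambda.$$
Define also
$$M_j=r^{\binom j2},\qquad\beta_j=\frac{\delta M_{j+1}}{M_j}=r^{\,j-(d-1)/2},\qquad\gamma_j=R^{-j}\prod_{t=0}^{j-1}\frac1{\max(1,\beta_t)}.$$
For $0\le k_0\le k\le k+l\le j\le d$, we have
$$\gamma_j\cdot\frac{\delta^{k-k_0}M_k}{M_{k_0}}\cdot\Big(\frac{\delta^lM_{k+l}}{M_k}\Big)^{1/2}\le\gamma_j\prod_{t=k_0}^{j-1}\max(1,\beta_t)=R^{k_0-j}\gamma_{k_0}.\tag{4.3}$$
The positive numbers among $t-(d-1)/2$, $0\le t<d$, add up to $\frac12\lfloor d^2/4\rfloor$. Since $\lfloor d^2/4\rfloor+\lfloor(d-1)^2/4\rfloor=\binom d2$, it follows that
$$\gamma_d=R^{-d}\,n^{\theta_d-d/4}.\tag{4.4}$$

A set $I\subseteq V$ is *transversal* if it meets each $V_i$ at most once. Its *type* is the set of modes that it meets. For a transversal $I$, let $\sigma_I(\pi)$ be $M_{|I|}$ if the labels on $I$ agree pairwise, and $0$ otherwise. Write $\mathbb E_v$ for averaging over coordinate $v$. Then
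$$\mathbb E_v\sigma_I=\sigma_{I\setminus\{v\}}\quad(v\in I),\qquad\sigma_I^2=M_{|I|}\sigma_I.\tag{4.5}$$
Define
$$\tau_I=\prod_{v\in I}(1-\mathbb E_v)\,\sigma_I=\sum_{K\subseteq I}(-1)^{|I\setminus K|}\sigma_K,\qquad\chi_I=\prod_{v\in I}(\xi_v-\delta).$$
Our signed weight is
$$W(\pi,\xi)=\sum_{I\text{ transversal}}\gamma_{|I|}\,\tau_I(\pi)\,\chi_I(\xi).$$

**Lemma 4.1.** *We have $\mathbb EW=1$, $|W|\le n^{2d}$, and $\mathbb E[WF]\ge2^{-d-1}R^{-d}n^{\theta_d+d/4}$.*

*Proof.* Only $I=\emptyset$ contributes to $\mathbb EW$. Since $M_d=n^{d/2}$ and $n\ge16$, we have $|W|\le(n+1)^d2^dM_d\le n^{2d}$.

Next, $F=M_d^{-1}\sum_{J}\sigma_J\prod_{v\in J}\xi_v$, where $J$ runs over the $n^d$ transversal sets of size $d$. The expectation of $\tau_I\chi_I\sigma_J\prod_{v\in J}\xi_v$ vanishes unless $I\subseteq J$. In that case it equals $\mathbb E[\tau_I^2]\,\delta^d(1-\delta)^{|I|}\ge0$. By (4.5),
$$\mathbb E\tau_J^2=\mathbb E[\tau_J\sigma_J]=\sum_{K\subseteq J}(-1)^{d-|K|}M_{|K|}\ge M_d-2^dM_{d-1}\ge M_d/2,$$
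because $M_d=nM_{d-1}$. Keeping the terms with $I=J$ gives $\mathbb E[WF]\ge2^{-d-1}\gamma_dn^{d/2}$. Now use (4.4). □

### 4.3. Estimates on rectangles

We first need a bound on the low-order components of a density. Let $w=(w_v)_{v\in V}$ be independent random variables with finitely many values. For a function $f$ of $w$, put
$$f^{=I}=\prod_{v\in I}(1-\mathbb E_v)\prod_{v\notin I}\mathbb E_v\,f.$$
The maps $f\mapsto f^{=I}$ are mutually orthogonal projections. Norms of functions are taken with respect to the law of $w$. Call $f$ *spread* if $0\le f\le2^{L+1}$ and $\mathbb E[f\mid w_I]\le\lambda^{|I|}$ for all $I\subseteq V$, including $I=\emptyset$.

The next lemma is a version of the level-$d$ inequality for global functions of Keller, Lifshitz, and Marcus [16]. We include a direct proof by the moment method for $U$-statistics (cf. [13]). It uses Bonami's inequality [18, Theorem 9.21]: a polynomial $P$ of degree at most $l$ in independent uniform signs satisfies $\|P\|_t\le(t-1)^{l/2}\|P\|_2$ for $t\ge2$.

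**Lemma 4.2.** *If $f$ is spread and $T\subseteq[d]$, then $\sum_I\|f^{=I}\|_2^2\le\Lambda^{|T|}$, where $I$ runs over the transversal sets of type $T$.*

*Proof.* We use induction on $l=|T|$. The case $l=0$ is the inequality $\mathbb Ef\le1$. For $l\ge1$, put
$$h=\sum_If^{=I},\qquad G=\sum_I(f^{=I})^2,\qquad S=\mathbb EG.$$

Let $I_0$ be a nonempty transversal set whose type is contained in $T$, and fix $w_{I_0}$. For $K\subseteq I_0$, obtain $f_K$ from $f$ by substituting $w_K$ and averaging over the coordinates in $I_0\setminus K$. Then $\lambda^{-|K|}f_K$ is spread. For $I\supseteq I_0$, the restriction of $f^{=I}$ equals $\sum_{K\subseteq I_0}(-1)^{|I_0\setminus K|}f_K^{=I\setminus I_0}$. The induction hypothesis and the triangle inequality give
$$\sum_{I\supseteq I_0}\mathbb E\big[(f^{=I})^2\mid w_{I_0}\big]\le(1+\lambda)^{2|I_0|}\Lambda^{l-|I_0|}=L^{-|I_0|}\Lambda^l.\tag{4.6}$$

Let $J$ be a union of at most $L$ transversal sets of type $T$. It has at most $L^{|T_0|}$ transversal subsets of any given type $T_0$. Grouping the terms of $G$ by $I_0=I\cap J$ and using (4.6), we get
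$$\mathbb E[G\mid w_J]\le S':=S+(2^l-1)\Lambda^l.$$
For $t<L$, each term in the expansion of $G^t$ is a nonnegative function of some such $w_J$. Hence $\mathbb EG^{t+1}\le S'\,\mathbb EG^t$, and so $\mathbb EG^L\le(S')^L$.

Fix $i\in T$. Given the variables outside $V_i$, the function $h$ is a sum of independent mean-zero terms indexed by $v\in V_i$. By symmetrization, its $2L$-norm is at most twice the norm obtained by multiplying these terms by independent uniform signs $\epsilon_v$. Do this for each $i\in T$ in turn, and then apply Bonami's inequality to the signs:
$$\|h\|_{2L}\le2^l\Big\|\sum_If^{=I}\prod_{v\in I}\epsilon_v\Big\|_{2L}\le2^l(2L)^{l/2}\,\|G^{1/2}\|_{2L}\le\big((8L)^lS'\big)^{1/2}.$$
By Hölder's inequality and $\mathbb Ef\le1$,
$$S=\mathbb E[fh]\le\big(\mathbb E[fh^{2L}]\big)^{1/(2L)}\le2\|h\|_{2L}.$$
Thus $S^2\le4(8L)^lS'$. If $S>\Lambda^l$, then $S'<2^lS$, and so $S<4(16L)^l\le\Lambda^l$. This is a contradiction. □

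A *rectangle* is an event of the form $\{\pi\in X,\ \xi\in Y\}$. A *cell with base* $J\subseteq V$ is an event that fixes the values of $\pi_J$ and $\xi_J$. A rectangle $Q$ contained in such a cell $U$ is *regular in* $U$ if

1. $\Pr(Q)\ge2^{-L-1}\Pr(U)$, and
2. $\Pr(E\mid Q)\le\lambda^{|I|}\Pr(E)$ for every $I\subseteq V\setminus J$ and every event $E$ of the form $\{\pi_I=\omega\}$ or $\{\xi_I=\omega\}$.

**Lemma 4.3.** *If $Q$ is regular in a cell with base $J$ and $|J|\le L$, then $\mathbb E[W\mid Q]\ge0$.*

*Proof.* Given $Q$, the variables $\pi_{V\setminus J}$ and $\xi_{V\setminus J}$ are independent. Let $f$ and $g$ be their densities with respect to their original laws. Both are spread, by regularity. Throughout the proof, $\pi_J$ and $\xi_J$ keep their fixed values.

Split a transversal set as $I_1\cup I_2$, with $I_1\subseteq J$ and $I_2\cap J=\emptyset$. By (4.5),
$$\tau_{I_1\cup I_2}=\sum_{K\subseteq I_1}(-1)^{|I_1\setminus K|}\psi_{K,I_2},\qquad\psi_{K,I_2}=\prod_{v\in I_2}(1-\mathbb E_v)\,\sigma_{K\cup I_2}.$$
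Hence $\mathbb E[W\mid Q]$ is the sum of the terms
$$t(K,I_1,l)=(-1)^{|I_1\setminus K|}\gamma_{|I_1|+l}\,\chi_{I_1}\sum_{I_2}\mathbb E[f\psi_{K,I_2}]\,\mathbb E[g\chi_{I_2}].$$
Here $I_1\subseteq J$ is transversal, $K\subseteq I_1$, and $0\le l\le d-|I_1|$. The inner sum is over the $l$-element sets $I_2\subseteq V\setminus J$ for which $I_1\cup I_2$ is transversal.

Put $k=|K|$. By (4.5), the mean of $\sigma_{K\cup I_2}^2$ over $\pi_{I_2}$ is $M_{k+l}\sigma_K=(M_{k+l}/M_k)\sigma_K^2$. Therefore
$$|\mathbb E[f\psi_{K,I_2}]|\le\|f^{=I_2}\|_2\,\sigma_K\Big(\frac{M_{k+l}}{M_k}\Big)^{1/2},\qquad|\mathbb E[g\chi_{I_2}]|\le\|g^{=I_2}\|_2\,\delta^{l/2}.$$
There are at most $d^l$ types of size $l$. So Lemma 4.2 and the Cauchy–Schwarz inequality give $\sum_{I_2}\|f^{=I_2}\|_2\|g^{=I_2}\|_2\le(d\Lambda)^l$.

Let $K_0=\{v\in K:\xi_v=1\}$, $k_0=|K_0|$, and $i=|I_1\setminus K_0|$. Then $|\chi_{I_1}|\le\delta^{k-k_0}$ and $\sigma_K\le(M_k/M_{k_0})\sigma_{K_0}$. Combining these estimates with (4.3) for $j=|I_1|+l$, we obtain
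$$|t(K,I_1,l)|\le\gamma_{k_0}\sigma_{K_0}\,R^{-i}\,(d\Lambda/R)^l.\tag{4.7}$$

Now group the terms by $K_0$. In each group, the single term with $i=l=0$ equals
$$\gamma_{k_0}\sigma_{K_0}(1-\delta)^{k_0}\ge2^{-d}\gamma_{k_0}\sigma_{K_0}.$$
For a given $i$, the group contains at most $(2L)^i$ pairs $(K,I_1)$. Both $2L/R$ and $d\Lambda/R$ are at most $2^{-d-3}$. By (4.7), the remaining terms of the group have total absolute value at most
$$\gamma_{k_0}\sigma_{K_0}\big((1-2^{-d-3})^{-2}-1\big)\le2^{-d}\gamma_{k_0}\sigma_{K_0}.$$
Every group therefore has a nonnegative sum. □

We pass to arbitrary rectangles by cutting them into regular pieces. This idea is due to Göös et al. [14] and to Kothari, Meka, and Raghavendra [17]. We prove the form needed for our distributions.

**Lemma 4.4.** *Every rectangle $Q$ satisfies $\mathbb E[W\mathbf 1_Q]\ge-2^{-L}n^{2d}$.*

*Proof.* We show by downward induction on $|J|$ that, if $Q$ lies in a cell $U$ with base $J$, then
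$$\mathbb E[W\mathbf 1_Q]\ge-\zeta,\qquad\text{where }\zeta=2^{|J|-L}n^{2d}\Pr(U).\tag{4.8}$$
The lemma is the case $J=\emptyset$. For $|J|\ge L$, (4.8) follows from $|W|\le n^{2d}$.

Let $|J|<L$ and $Q_0=Q$. As long as $Q_t$ satisfies condition 1 but violates condition 2, choose a violating event $E_t$, with its set $I_t\ne\emptyset$. Put $\nu_t=\Pr(E_t\mid Q_t)$ and $Q_{t+1}=Q_t\setminus E_t$. Each $Q_t$ is a rectangle, and the process stops because the space is finite.

Condition 1 holds just before the last step, so the product of the factors $1-\nu_t$ over the earlier steps is at least $2^{-L-1}$. Hence
$$\sum_t\nu_t\le1+(L+1)\log2\le2L.$$

The event $U\cap E_t$ is a disjoint union of cells with base $J\cup I_t$. Their total probability is $\Pr(U)\Pr(E_t)\le\Pr(U)\nu_t\lambda^{-|I_t|}$, and each meets $Q_t$ in a rectangle. By the induction hypothesis,
$$\mathbb E[W\mathbf 1_{Q_t\cap E_t}]\ge-\zeta\,\nu_t(2/\lambda)^{|I_t|}\ge-\frac{\zeta\,\nu_t}{4L}.$$
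The removed pieces thus contribute at least $-\zeta/2$ in total.

If the final rectangle is regular, its contribution is nonnegative by Lemma 4.3. Otherwise it violates condition 1 and contributes at least $-2^{-L-1}n^{2d}\Pr(U)\ge-\zeta/2$. This proves (4.8). □

**Lemma 4.5.** *Let $Z(\pi,\xi)$ be a matrix of rank at most $b+1$, defined on a rectangle $Q$, with entries in $[0,n^d]$. Then, for $0<\eta\le1$,*
$$\mathbb E[WZ\mathbf 1_Q]\ge-n^{3d}\big(\eta+(3/\eta)^{b+1}2^{-L}\big).$$

*Proof.* Choose a maximal set of rows whose pairwise distances in the maximum norm exceed $\eta n^d$. Comparing volumes in the row space shows that it has at most $(3/\eta)^{b+1}$ elements. Replace every row by a nearest chosen row. This changes the expectation by at most $\eta n^{3d}$.

Let $z$ be a chosen row, and let $X$ be the set of rows that it replaces. Since $z\ge0$, this part of the new matrix equals $\int_0^{n^d}\mathbf 1\{\pi\in X,\ z(\xi)>t\}\,dt$. By Lemma 4.4, it contributes at least $-2^{-L}n^{3d}$. Summing over the chosen rows proves the lemma. □

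### 4.4. The main theorem

**Theorem 4.1.** *For every $d\ge3$, there is a constant $c_d$ with the following property. Let all dimensions equal $n\ge2$. If a convex relaxation of $(P^1)$, $(P^2)$, or $(P^d)$, in the sense of Definition 1.1, has size $s\ge1$, width $b\ge1$, and approximation bound $C$, then*
$$C\le c_d\,\big(b\log(sn)\big)^{7d/2}\,n^{-\theta_d}.$$

*Proof.* We first treat $(P^d)$ with $n=r^{d-1}\ge2^{d+1}$. Put $\eta=1/(4(s+2)n^{3d})$, and let $L$ be the least integer with $2^L\ge(3/\eta)^{b+2}$. Then $2\le L=O(b\log(sn))$ and $2^{-L}\le n^{-9d}$. Define
$$\Theta=C^{-1}(2L\sqrt n)^{d/2}\ge n^{d/4}.$$
We claim that
$$2\Theta>2^{-d-1}R^{-d}n^{\theta_d+d/4}.\tag{4.9}$$
Inequality (4.9) reads $C<2^{d+2}(2L)^{d/2}R^dn^{-\theta_d}$. Since $R=O(L^3)$, this is the asserted bound.

Suppose that (4.9) fails. Since $\theta_d\le d/8$, we then have $\Theta\le n^d$ and $3L\le R\le\sqrt n$. Let $Q$ be the rectangle on which, for every $i$, no label occurs more than $L$ times in $V_i$ and $1\le\|\xi^i\|^2\le2\sqrt n$. A union bound and Chernoff's inequality give
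$$1-\Pr(Q)\le\frac{dn}{L!}+d\big(e^{-\sqrt n}+e^{-\sqrt n/3}\big)\le4dn\,2^{-L}.$$
By Lemma 4.1 and the failure of (4.9), $\mathbb E[W(\Theta-F)]\le-\Theta\le-1$. Also $|W(\Theta-F)|\le n^{3d}$. Hence
$$\mathbb E[W(\Theta-F)\mathbf 1_Q]\le-1+4dn^{1-6d}\le-\tfrac34.\tag{4.10}$$

We next decompose $\Theta-F$ on $Q$. For each $\xi$ occurring in $Q$, put
$$u_\xi=u\Big(\frac{\xi^1}{\|\xi^1\|},\dots,\frac{\xi^d}{\|\xi^d\|}\Big),\qquad\rho_\xi=\prod_i\|\xi^i\|\le(2\sqrt n)^{d/2}.$$
Let $P_j\subseteq\Gamma_j$ be the convex hull of the finitely many points $B_ju_\xi$. Then $\{u:B_ju\in P_j,\ j\in[s]\}$ is a nonempty polyhedron contained in $\mathcal K$.

For each $\pi$ occurring in $Q$, (4.2) shows that $\ell_{\mathcal A_\pi}\le C^{-1}L^{d/2}$ on this polyhedron. By Farkas's lemma,
$$C^{-1}L^{d/2}-\ell_{\mathcal A_\pi}(u)=\kappa_\pi+\sum_{j=1}^sg_{\pi,j}(B_ju),$$
where $\kappa_\pi\ge0$ and each $g_{\pi,j}$ is an affine function on $\mathbb R^b$ that is nonnegative on $P_j$. Evaluate this identity at $u_\xi$ and multiply by $\rho_\xi$. Since $\rho_\xi\,\ell_{\mathcal A_\pi}(u_\xi)=F(\pi,\xi)$, we obtain
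$$\Theta-F(\pi,\xi)=\big(\Theta-C^{-1}L^{d/2}\rho_\xi\big)+\kappa_\pi\rho_\xi+\sum_{j=1}^s\rho_\xi\,g_{\pi,j}(B_ju_\xi).$$
The right side is a sum of $s+2$ nonnegative matrices, each of rank at most $b+1$. Their entries are at most $\Theta-F\le n^d$. Lemma 4.5 and the choice of $L$ give
$$\mathbb E[W(\Theta-F)\mathbf 1_Q]\ge-(s+2)\,n^{3d}\cdot2\eta=-\tfrac12.$$
This contradicts (4.10), and so (4.9) holds.

Now let $n$ be arbitrary. Padding tensors and vectors with zeros yields a relaxation in any smaller dimension, with the same $s$, $b$, and $C$. We use the dimension $\lfloor n^{1/(d-1)}\rfloor^{d-1}\ge2^{1-d}n$. The finitely many small values of $n$ are covered by enlarging $c_d$.

Finally, consider $(P^1)$. Select $d$ disjoint blocks $x^1,\dots,x^d$ of $x$, each of length $\lfloor n/d\rfloor$. The nonnegative form $F_{\mathcal A}(x^1,\dots,x^d)$ has maximum $d^{-d/2}v(\mathcal A)$ on the unit sphere. Map a tuple of unit vectors to $d^{-1/2}(x^1,\dots,x^d)$, padded with zeros, and multiply the affine objectives by $d^{d/2}$. This turns a relaxation of $(P^1)$ into one of $(P^d)$ in dimension $\lfloor n/d\rfloor$, with the same $s$, $b$, and $C$. For $(P^2)$, select $p$ blocks in $x$ and $q$ blocks in $y$, scale them by $p^{-1/2}$ and $q^{-1/2}$, and multiply the objectives by $p^{p/2}q^{q/2}$. □

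Combining Theorem 4.1 with Theorem 2.1 and Corollary 2.1 answers the question of section 1.

**Corollary 4.1.** *Fix $d\ge3$, and let all dimensions equal $n$. For each of the three models, the best approximation bound of a convex relaxation of size $\exp(n^{o(1)})$ and width $n^{o(1)}$ is $n^{-\theta_d+o(1)}$. This exponent is attained by $(\hat P)$ and by a linear program of polynomial size.*

## 5. Conclusion

The concavity argument of [21], applied to products of half of the vectors, lowers the approximation exponent from $(d-2)/2$ to $\theta_d$. The resulting program still has one term for each nonzero entry, and the power method still solves it. No relaxation of polynomial size and bounded width, with constraints independent of the tensor, has a smaller exponent. By Theorem 2.2, giving up large semidefinite constraints therefore costs a polynomial factor for every $d\ge3$. We have not determined the best exponent for SDP relaxations, or the best bounded-width bound when the dimensions $n_i$ are very unequal.

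## References

[1] S. Arimoto, *An algorithm for computing the capacity of arbitrary discrete memoryless channels*, IEEE Trans. Inform. Theory, 18 (1972), pp. 14–20.

[2] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[3] B. Barak, J. Kelner, and D. Steurer, *Rounding sum-of-squares relaxations*, in Proceedings of STOC, 2014; arXiv:1312.6652.

[4] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[5] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, in Proceedings of FOCS, 2017; arXiv:1611.05998.

[6] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Math. Oper. Res., 40 (2015), pp. 756–772.

[7] E. A. Carlen and D. Cordero-Erausquin, *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal., 19 (2009), pp. 373–405.

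[8] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, *Approximate constraint satisfaction requires large LP relaxations*, J. ACM, 63 (2016), article 34.

[9] H. Fawzi and P. A. Parrilo, *Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity*, arXiv:1311.2571, 2013.

[10] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab., 20 (1992), pp. 1893–1901.

[11] S. Friedland and S. Gaubert, *Spectral inequalities for nonnegative tensors and their tropical analogues*, arXiv:1804.00204, 2018.

[12] M. Ghosh, *Random harmonics and LP integrality gaps for polynomial optimization on the sphere*, arXiv:2611.08836, 2026.

[13] E. Giné, R. Latała, and J. Zinn, *Exponential and moment inequalities for U-statistics*, in High Dimensional Probability II, Birkhäuser, Boston, 2000, pp. 13–38.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM J. Comput., 45 (2016), pp. 1835–1869.

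[15] S. He, Z. Li, and S. Zhang, *Approximation algorithms for homogeneous polynomial optimization with quadratic constraints*, Math. Program., 125 (2010), pp. 353–383.

[16] N. Keller, N. Lifshitz, and O. Marcus, *Sharp hypercontractivity for global functions*, arXiv:2307.01356, 2023.

[17] P. K. Kothari, R. Meka, and P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, in Proceedings of STOC, 2017; arXiv:1610.02704.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, New York, 2014.

[19] D. Song and P. A. Parrilo, *On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones*, arXiv:2105.02080, 2021.

[20] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

[21] G. Zhou, L. Caccetta, K. L. Teo, and S.-Y. Wu, *Nonnegative polynomial optimization over unit spheres and convex programming relaxations*, SIAM J. Optim., 22 (2012), pp. 987–1008.
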